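# Global Convergence of Block Coordinate Descent for Regularized Multiconvex Optimization with Joint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block coordinate descent method of Xu and Yin accepts constraints that couple the blocks, but their global convergence theorem, based on the Kurdyka–Łojasiewicz (KL) inequality, assumes that there are none. We extend the theorem to joint constraints without changing the method. For linear constraints, the iterates have finite length and converge to a Nash point under the KL inequality and a uniform version of it along finitely many subspaces. The added condition is void in the absence of joint constraints, and it is automatic for convex quadratic programs and the constrained Lasso. For smooth nonlinear constraints, we prove convergence under constant rank and nondegeneracy conditions. Neither result needs strict complementarity or isolated Nash points. Explicit examples show that the KL inequality alone does not suffice, even for a strongly convex polynomial and one convex quadratic constraint.

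**Key words.** block coordinate descent, joint constraints, Kurdyka–Łojasiewicz inequality, Nash point, finite length

**AMS subject classifications.** 65K05, 90C26, 90C30

## 1. Introduction

We study the problem

$$\min_{x\in\mathcal X}\ F(x)=f(x_1,\dots,x_s)+\sum_{i=1}^s r_i(x_i),\qquad \mathcal X=\{x\in\mathbb R^n: g_j(x)\le0\ \ \forall j\}. \tag{1.1}$$

Here $x_i\in\mathbb R^{n_i}$, the $r_i$ are closed proper convex functions, and $f$ and the finitely many $g_j$ are continuously differentiable. Both $f$ and $\mathcal X$ are convex in each block when the other blocks are fixed. An equality constraint is written as two inequalities.

Let $z^{k,i}=(x_1^k,\dots,x_i^k,x_{i+1}^{k-1},\dots,x_s^{k-1})$. Denote by $f_i^k$ and $\mathcal X_i^k$ the restriction of $f$ and the slice of $\mathcal X$ obtained by freeing block $i$ of $z^{k,i}$. The block coordinate descent (BCD) method of Xu and Yin [19] minimizes one of the following over $\mathcal X_i^k$:

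$$f_i^k(x_i)+r_i(x_i), \tag{1.2a}$$

$$f_i^k(x_i)+\tfrac12L_i^{k-1}\|x_i-x_i^{k-1}\|^2+r_i(x_i), \tag{1.2b}$$

$$\langle\nabla f_i^k(\hat x_i^{k-1}),x_i\rangle+\tfrac12L_i^{k-1}\|x_i-\hat x_i^{k-1}\|^2+r_i(x_i), \tag{1.2c}$$

where $\hat x_i^{k-1}=x_i^{k-1}+\omega_i^{k-1}(x_i^{k-1}-x_i^{k-2})$.

> **Algorithm 1** [19]. Take $x^{-1}=x^0\in\mathcal X\cap\operatorname{dom}F$. For $k=1,2,\dots$ and $i=1,\dots,s$, let $x_i^k$ minimize (1.2a), (1.2b), or (1.2c) over $\mathcal X_i^k$.

Every $z^{k,i}$ is feasible.

For $\mathcal X=\mathbb R^n$, Theorem 2.8 of [19], which builds on [1], shows that the iterates converge once they have a limit point at which $F$ satisfies the KL inequality. Later work covers nonconvex regularizers, other block orders, and other forms of inertia [4, 20, 10], and refines the rates [2]. In all of it, the blocks are constrained separately.

With joint constraints, limit points are Nash points if the slices vary continuously [19, Theorem 2.3]. Results of the same kind are known for generalized potential games [7, 14]. Corollary 2.4 of [19] gives convergence when the Nash points are isolated, but an active joint constraint typically produces a continuum of them. For instance, when $(x_1-1)^2+(x_2-1)^2$ is minimized subject to $x_1+x_2\le1$, the whole segment from $(0,1)$ to $(1,0)$ consists of Nash points, and $F$ is not constant on it. A small step therefore does not imply a small subgradient of the constrained objective, as KL arguments require. The separation of objective values used in [12] also fails.

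Convergence of the whole sequence under coupling constraints has been proved for other algorithms, such as multiblock ADMM with a smooth last block [9] and quadratic penalty methods [18]. These give up feasibility of the iterates. For Algorithm 1 with active joint constraints, we know of no general convergence theorem beyond the isolated case.

### 1.1. Contributions

Theorem 2.5 gives finite length and convergence for linear joint constraints. For $\mathcal X=\mathbb R^n$ it reduces to [19, Theorem 2.8]. Theorem 2.7 gives convergence for nonlinear constraints, with a second-order condition in place of the KL inequality.

Both theorems make an assumption beyond the KL inequality when joint constraints are active. Section 4 shows that some such assumption is unavoidable, and that the rates of [19, Theorem 2.9] do not carry over. The examples are polynomial, unlike the smooth convex counterexample in [3].

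Several tools come from earlier work. Elementary vectors are due to Rockafellar [15] and were applied to block methods by Tseng and Yun [17]. Our induction over subspaces is in the spirit of work on products of projections [13, 8]. The function in Lemma 2.6 is related to the test functions of Dupuis and Ishii [6] for oblique boundary conditions. Example 4.2 was suggested by the limit cycles of horizontal gradient flows in [5].

### 1.2. Applications

Joint constraints arise when blocks share a budget, when regression coefficients in different blocks are ordered, and in jointly constrained bilinear programming. Section 3 treats such problems with polyhedral regularizers, including the $\ell_1$-norm and nonnegativity. For least squares and logistic losses, a finite limit point is all that is needed.

### 1.3. Organization

Section 2 contains the convergence theorems, and section 3 applies them to polyhedral problems. Section 4 gives the counterexamples, and section 5 concludes. Two lemmas are proved in Appendix A.

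## 2. Convergence analysis

The following assumptions hold throughout.

**Assumption 1.** $F$ is continuous on its domain and bounded below on $\mathcal X$, and $\nabla f$ is Lipschitz on bounded sets.

**Assumption 2.** There are constants $0<\ell\le L$ and $0\le\delta<1$ such that $\ell\le L_i^k\le L$ and:

1. for update (1.2a), $f_i^k$ is strongly convex on $\mathcal X_i^k$ with modulus $L_i^{k-1}$;
2. for update (1.2c), $0\le\omega_i^{k-1}\le\delta(L_i^{k-2}/L_i^{k-1})^{1/2}$ and
$$f_i^k(x_i^k)\le f_i^k(\hat x_i^{k-1})+\langle\nabla f_i^k(\hat x_i^{k-1}),x_i^k-\hat x_i^{k-1}\rangle+\tfrac12L_i^{k-1}\|x_i^k-\hat x_i^{k-1}\|^2 .$$

**Assumption 3.** The subdifferential of the sum of $r_i$ and the indicator of $\mathcal X_i^k$ is $\partial r_i+N_{\mathcal X_i^k}$, where $N$ denotes the normal cone.

*Remark 2.1.* Assumptions 1 and 2 come from [19]. The restart rule (M1) used there sets some weights to zero, so it is allowed but not required. Assumption 3 holds if $\mathcal X=\mathbb R^n$, if $r_i$ is finite, or if $\mathcal X$ and $r_i$ are polyhedral [16, Theorem 23.8].

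A point $\bar x\in\mathcal X$ is a *Nash point* if each $\bar x_i$ minimizes $F$ over the $i$th slice through $\bar x$. By block convexity, this holds if some $\xi\in\partial F(\bar x)$ has every $-\xi_i$ normal to the $i$th slice at $\bar x_i$.

We write $P_V$ for the orthogonal projection onto $V$, and $C$ for constants independent of the iteration indices.

### 2.1. Preliminary result

Let $d^k=x^k-x^{k-1}$ and

$$e_k=\|d^k\|+\|d^{k-1}\|,\qquad D_k=\tfrac12\sum_iL_i^{k-1}\|d_i^k\|^2,\qquad E_k=F(x^k)+\tfrac{1+\delta^2}{2}D_k .$$

Thus $0\le E_k-F(x^k)\le Ce_k^2$. Energies of this type are standard for inertial methods [10]. The next lemma refines [19, Lemma 2.2] by retaining the term contributed by the constraints.

**Lemma 2.1.** *There are $\gamma>0$, $\xi^k\in\partial F(x^k)$, and $\eta^k$ with $-\eta_i^k\in N_{\mathcal X_i^k}(x_i^k)$ for all $i$, such that*

$$E_{k-1}-E_k\ \ge\ \gamma e_k^2-\langle\eta^k,d^k\rangle\ \ge\ \gamma e_k^2 \tag{2.1}$$

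*and, whenever $x^{k-2},x^{k-1},x^k$ lie in a fixed bounded set,*

$$\|\xi^k-\eta^k\|\le Ce_k. \tag{2.2}$$

*Moreover, $e_k\to0$, and $E_k\downarrow F(\bar x)$ for every limit point $\bar x$.*

*Proof.* Let $p_i^k$ be the gradient at $x_i^k$ of the smooth part of the subproblem objective. By Assumption 3, there is $q_i^k\in\partial r_i(x_i^k)$ such that $\eta_i^k=p_i^k+q_i^k$ satisfies $-\eta_i^k\in N_{\mathcal X_i^k}(x_i^k)$. Put $\xi^k=\nabla f(x^k)+q^k$. Then (2.2) follows from the Lipschitz continuity of $\nabla f$ and the boundedness of the parameters.

Set $\omega_i^{k-1}=0$ for (1.2a) and (1.2b). All three updates satisfy

$$f_i^k(x_i^{k-1})-f_i^k(x_i^k)\ge-\langle p_i^k,d_i^k\rangle+\tfrac12L_i^{k-1}\big(\|d_i^k\|^2-\|\omega_i^{k-1}d_i^{k-1}\|^2\big).$$

For (1.2a) this is strong convexity, and for (1.2b) it follows from convexity. For (1.2c), subtract the upper bound in Assumption 2 from the lower bound on $f_i^k(x_i^{k-1})$ given by the tangent at $\hat x_i^{k-1}$. Summing over $i$ gives

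$$f(x^{k-1})-f(x^k)\ge-\langle p^k,d^k\rangle+D_k-\delta^2D_{k-1}. \tag{2.3}$$

Adding $r_i(x_i^{k-1})-r_i(x_i^k)\ge-\langle q_i^k,d_i^k\rangle$ yields the first inequality of (2.1), with $\gamma=(1-\delta^2)\ell/8$. The second holds because $x_i^{k-1}\in\mathcal X_i^k$. The last assertions follow from Assumption 1 and the closedness of $F$. ∎

*Remark 2.2 (lifting).* Suppose that, after its domain constraints are moved into $\mathcal X$, each $r_i$ is a maximum of finitely many smooth convex functions. Append a variable $\tau_i\ge r_i(x_i)$ to block $i$, use the smooth objective $f(x)+\sum_i\tau_i$, and put $\tau_i^k=r_i(x_i^k)$.

On bounded sets, the lifted sequence satisfies Lemma 2.1 with the same $E_k$ and with $(p_i^k,1)$ in place of $\eta_i^k$. Indeed, $-(p_i^k,1)=(-\eta_i^k,0)+(q_i^k,-1)$ is normal to the lifted slice, the lifted steps are $O(\|d^k\|)$, and (2.1) follows from (2.3) with a smaller $\gamma$. The proofs below use the algorithm only through Lemma 2.1 and the feasibility of the $z^{k,i}$, so they apply to the lifted sequence.

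### 2.2. Kurdyka–Łojasiewicz inequality along subspaces

Fix a limit point $\bar x$, and let $\bar F=F(\bar x)$ and $\mathcal A=\{j:g_j(\bar x)=0\}$. The KL inequality of [19] is

$$|F(x)-\bar F|^\theta\le C\|\xi\|\qquad\text{for } x\text{ near }\bar x,\ \xi\in\partial F(x). \tag{2.4}$$

The exponent can always be increased, so we take $\theta\in[\frac12,1)$. If $0\notin\partial F(\bar x)$, then (2.4) holds with $\theta=\frac12$.

For $J\subset\mathcal A$, let

$$K_i^J(x)=\{u\in\mathbb R^{n_i}:\langle\nabla_ig_j(x),u\rangle=0\ \ \forall j\in J\}.$$

Let $\mathcal V$ be the finite family of products $V=V_1\times\dots\times V_s$ in which each $V_i$ is a sum of one or more of the $K_i^J$. This family is closed under sums. Its largest member is $\mathbb R^n$ and its smallest is $V^0=\prod_iK_i^{\mathcal A}$. If the active constraints are affine, its members do not depend on $x$.

**Definition 2.2.** $F$ has the *KL property along a subspace $V$* at $\bar x$ if there are a ball $\mathcal U$ around $\bar x$ and a function $\phi_V$ on $\mathcal U+V$, constant along $V$ and with Lipschitz gradient, such that

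$$|F(x)-\phi_V(x)|^{1/2}+\|\xi-\nabla\phi_V(x)\|\le C\|P_V\xi\|\qquad\forall x\in\mathcal U,\ \xi\in\partial F(x). \tag{2.5}$$

The first term asks for a KL inequality with exponent $\frac12$, uniformly on the translates of $V$. The second asks that the corresponding multipliers be stable.

**Lemma 2.3.** *Let $F(x)=h(Mx)+\langle b,x\rangle$ with $h\in C^2$. Then $F$ has the KL property along $V$ at $\bar x$ if $P_V\nabla F(\bar x)\ne0$, or if the bilinear form $\nabla^2h(M\bar x)$ is nondegenerate on $MV$.*

*Proof.* If $P_V\nabla F(\bar x)\ne0$, take $\phi_V=0$. Otherwise $b\perp V\cap\ker M$, so $F$ is constant along $V\cap\ker M$. After factoring out this subspace, $\nabla^2F(\bar x)$ is nondegenerate on $V$. The implicit function theorem gives a $C^1$ map $y$, constant along $V$, such that near $\bar x$,

$$y(x)\in x+V,\qquad P_V\nabla F(y(x))=0,\qquad \|x-y(x)\|\le C\|P_V\nabla F(x)\|.$$

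Let $\phi_V=F\circ y$. Then $\nabla\phi_V=\nabla F\circ y$ and $F(x)-\phi_V(x)=O(\|x-y(x)\|^2)$, which gives (2.5). ∎

### 2.3. Global convergence with linear constraints

Given a ball $B$ around $\bar x$, call an index $k$ *local* if $x^{k-2},x^{k-1},x^k\in B$. The key estimate is the following lemma, proved in Appendix A.1.

**Lemma 2.4.** *Assume that*

1. *the constraints active at the limit point $\bar x$ are affine;*
2. *$F$ satisfies (2.4);*
3. *$F$ has the KL property at $\bar x$ along every $V\in\mathcal V\setminus\{\mathbb R^n\}$.*

*If $B$ is small enough and $l,\dots,m$ are all local, then $\sum_{k=l}^me_k\le C(E_{l-1}-\bar F)^{1-\theta}$.*

**Theorem 2.5 (global convergence, linear constraints).** *If the sequence of Algorithm 1 has a limit point $\bar x$ satisfying conditions 1–3 of Lemma 2.4, then $x^k\to\bar x$ and $\bar x$ is a Nash point. For all large $k$,*

$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le C(E_k-\bar F)^{1-\theta}.$$

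*Proof.* Let $\rho$ be the radius of $B$. Choose $l$ so that $\|x^l-\bar x\|$, $\sup_{k\ge l}e_k$, and the bound of Lemma 2.4 are all below $\rho/4$. Then $l$ is local. If $l,\dots,m$ are local, then $\|x^{m+1}-\bar x\|<3\rho/4$, so $m+1$ is local too. Lemma 2.4 now gives the length bound and convergence.

For large $k$, the vector $-\eta_i^k$ lies in the cone generated by $\nabla_ig_j$, $j\in\mathcal A$. This is the normal cone of the $i$th slice at $\bar x$. In particular, $\eta^k\perp V^0$. Hence $\eta^k=0$ if $V^0=\mathbb R^n$, and otherwise $\eta^k$ is bounded by (2.2) and (2.5) for $V^0$. Any cluster point of $\{\eta^k\}$ belongs to $\partial F(\bar x)$, so $\bar x$ is a Nash point. ∎

*Remark 2.3.* If $\mathcal X=\mathbb R^n$, then $\mathcal V=\{\mathbb R^n\}$, conditions 1 and 3 are void, and Nash points are critical points. This is [19, Theorem 2.8]. In that case $\eta^k=0$, and (2.1) also holds for the nonconvex proximal blocks admitted in [19].

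### 2.4. Global convergence with nonlinear constraints

Now let $r_i=0$, after lifting if necessary, and let $f$ and the $g_j$ be $C^\infty$ near $\bar x$. We use two conditions.

**(R)** For every $V\in\mathcal V$, the dimension of $V(x)$ is constant near $\bar x$.

**(N)** For every $V\in\mathcal V$ with $P_{V(\bar x)}\nabla f(\bar x)=0$, the derivative at $\bar x$ of $x\mapsto P_{V(x)}\nabla f(x)$ is injective on $V(\bar x)$.

*Remark 2.4.* Condition (R) holds if, for each $i$, the partial gradients $\nabla_ig_j(\bar x)$ of the active constraints involving block $i$ are independent, with each equality counted once. In that case $V_i=K_i^{J_i}$ for some $J_i$. If $\nabla_if(\bar x)+\sum_{j\in J_i}\lambda_{ij}\nabla_ig_j(\bar x)=0$ for all $i$, then (N) asks that the matrix with blocks

$$H_{il}=\nabla^2_{il}f(\bar x)+\sum_{j\in J_i}\lambda_{ij}\nabla^2_{il}g_j(\bar x)$$

be nondegenerate on $V(\bar x)$. Each block has its own multipliers, so $H$ need not be symmetric.

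The proof replaces the squared distance to $\bar x$ by a function whose changes are controlled by the decrease of $E_k$. It is constructed in Appendix A.2.

**Lemma 2.6.** *Under (R) and (N), there is a function $\Phi$ with Lipschitz gradient near $\bar x$ such that*

$$\tfrac12\|x-\bar x\|^2\le\Phi(x)\le\tfrac32\|x-\bar x\|^2,\qquad \|P_{V(x)}\nabla\Phi(x)\|\le C\|P_{V(x)}\nabla f(x)\|\quad\forall V\in\mathcal V.$$

**Theorem 2.7 (global convergence, nonlinear constraints).** *In the setting of this subsection, suppose (R) and (N) hold at a limit point $\bar x$. Then $x^k\to\bar x$, the point $\bar x$ is a Nash point, and $\|x^k-\bar x\|^2\le C(E_k-\bar F)$ for all large $k$.*

*Proof.* Let $k$ be local for a small ball $B$. If every subfamily of the active gradients of a system of smooth inequalities has locally constant rank, then these gradients generate the normal cone [11]. By (R) and Carathéodory's theorem,

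$$-\eta_i^k=\sum_j\lambda_{ij}\nabla_ig_j(z^{k,i}),\qquad\lambda_{ij}>0,$$

where the constraints in the sum are tight at $z^{k,i}$ and their partial gradients are independent. By (R) these gradients are also independent at $\bar x$. They are therefore uniformly independent near $\bar x$, and the multipliers are bounded.

Number the pairs $(i,j)$ that occur by $a=1,\dots,N$, so that $\lambda_1\ge\dots\ge\lambda_N$, and set $\lambda_{N+1}=0$. Let $\alpha_a\in\mathbb R^n$ equal $\nabla_ig_j(x^k)$ in block $i$ and zero elsewhere. By (2.2),

$$\nabla f(x^k)+\sum_a\lambda_a\alpha_a=O(e_k). \tag{2.6}$$

Constraint $j$ holds before block $i$ moves and is tight afterwards. Hence

$$0\le g_j(z^{k,i})-g_j(z^{k,i-1})=\langle\alpha_a,d^k\rangle+O(e_k^2).$$

Together with (2.1), this gives

$$\sum_a\lambda_a|\langle\alpha_a,d^k\rangle|\le-\langle\eta^k,d^k\rangle+Ce_k^2\le C(E_{k-1}-E_k). \tag{2.7}$$

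Let $P_t$ be the projection onto $\{\alpha_1,\dots,\alpha_t\}^\perp$, with $P_0=I$. Its range is $V(x^k)$ for some $V\in\mathcal V$. Lemma 2.6 and (2.6) give $\|P_t\nabla\Phi(x^k)\|\le C(\lambda_{t+1}+e_k)$. Write

$$d^k=P_Nd^k+\sum_{t=1}^N(P_{t-1}-P_t)d^k .$$

The $t$th summand lies in the range of $P_{t-1}$. By uniform independence, its norm is at most $C\sum_{a\le t}|\langle\alpha_a,d^k\rangle|$. Since $\lambda_t\le\lambda_a$ for $a\le t$, (2.7) yields

$$|\Phi(x^k)-\Phi(x^{k-1})|\le|\langle\nabla\Phi(x^k),d^k\rangle|+Ce_k^2\le C(E_{k-1}-E_k). \tag{2.8}$$

Thus $\Phi(x^m)\le\Phi(x^l)+C(E_l-\bar F)$ as long as the indices stay local. The right side tends to zero along a subsequence of $l$, and $e_k\to0$. As in Theorem 2.5, the iterates eventually remain in $B$, and so $x^k\to\bar x$. Summing (2.8) over the tail gives the stated bound.

Finally, pass to the limit in (2.6) along a subsequence. Each $\nabla_ig_j(\bar x)$ with $j\in\mathcal A$ is normal to the $i$th slice, so $\bar x$ is a Nash point. ∎

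## 3. Problems with polyhedral constraints and regularizers

For the following classes, no condition has to be checked at the unknown limit. The objectives in part 1 are of the type studied in [12]. They include convex quadratic programs, the Lasso, and sparse logistic regression.

**Theorem 3.1.** *Let $\mathcal X$ and all $r_i$ be polyhedral, and suppose $\{x^k\}$ has a finite limit point. Then it converges to a Nash point in each of the following cases, with finite length in the first two.*

1. *$f(x)=h(Mx)+\langle b,x\rangle$, where $h\in C^2$ has a positive definite Hessian.*
2. *$f$ is quadratic, and its Hessian is nondegenerate on each of finitely many subspaces determined by $\mathcal X$ and the $r_i$. For any symmetric $Q$, the Hessian $Q+\mu I$ has this property for all but finitely many $\mu$.*
3. *$f$ is strictly convex, or $f$ is a polynomial of degree $p\ge2$ whose leading form lies outside a proper algebraic set determined by $\mathcal X$, the $r_i$, and $p$.*

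*Proof.* Lift all blocks as in Remark 2.2, keeping the notation $x$ and $F$, and let $\pi$ delete the new coordinates. The lifted objective is smooth with nonzero gradient, so (2.4) holds. As the active set varies, only finitely many subspaces $V$ occur. Parts 1 and 2 follow from Lemma 2.3 and Theorem 2.5, the subspaces in part 2 being the $\pi V$.

For part 3, form the elementary directions $c$ of Appendix A.1 from all constraint rows together with the rows of the identity matrix. As shown there, $d^k=\sum_ct_c^kc$ with $t_c^k\ge0$ and $t_c^k\langle\eta^k,c\rangle\le0$. By (2.1),

$$\sum_ct_c^k|\langle\eta^k,c\rangle|\le E_{k-1}-E_k. \tag{3.1}$$

Let $Z(x)=\{c:\langle\nabla F(x),c\rangle=0\}$. Choose a limit point $\bar x$ for which $Z(\bar x)$ is minimal, and put $V=\operatorname{span}Z(\bar x)$.

Suppose $x^k\not\to\bar x$. For every small $\rho>0$, there are arbitrarily late stretches of the sequence that start arbitrarily near $\bar x$ and end on first leaving the ball of radius $\rho$. On these stretches, $|\langle\eta^k,c\rangle|$ is bounded away from zero for $c\notin Z(\bar x)$. By (3.1), their displacement orthogonal to $V$ tends to zero.

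Hence there is a limit point $y\in\bar x+V$ with $\|y-\bar x\|=\rho$. Continuity gives $Z(y)\subset Z(\bar x)$, and minimality gives equality. So $\bar x$ is a nonisolated critical point of $F$ restricted to $\bar x+V$.

The space $V$ is a product over the blocks. It contains no $\tau_i$-axis, because $\partial F/\partial\tau_i=1$. Thus $\pi$ is injective on $V$, and $f$ plus a linear function has a nonisolated critical point on a translate of $\pi V$. This is impossible if $f$ is strictly convex.

It is also impossible if the leading form of $f$, restricted to $\pi V$, has no nonzero complex critical point. The critical equations then have no solution at infinity, and so have finitely many solutions. This condition is the nonvanishing of a discriminant, one for each of the finitely many $V$.

Therefore $x^k\to\bar x$. Since $\eta^k\to\nabla F(\bar x)$, the limit is a Nash point as in Theorem 2.5. ∎

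## 4. Counterexamples

Each example satisfies Assumptions 1–3, and $\mathcal X$ is convex with continuously varying slices. The data are polynomial and $r_i=0$. Hence both $F$ and its sum with the indicator of $\mathcal X$ satisfy the KL inequality.

**Example 4.1 (bilinear objective, linear constraints).** Take blocks $y\in\mathbb R$, $v\in\mathbb R^2$, and $u\in\mathbb R^2$, in this order. Let $\mathcal X=\{u\le v\}\cap[-3,3]^5$ and

$$f=(u_1-u_2)y-\tfrac92(v_1-u_1)(y-1)+\tfrac92(v_2-u_2)y-5(u_1+u_2).$$

Use (1.2b) with $L_i^k=1$, starting from $y=\frac13$ and $u=v=(0,1)$. Write $w=u_2-u_1$. An iteration that starts with $u=v$ gives

$$y^+=y+w,\qquad v^+=v+\tfrac92\big((y^+-1)_+,\,(-y^+)_+\big),\qquad u^+=v^+,$$

provided $y^+\in[-\frac16,\frac43]$ and the box is inactive. The last equality holds because $-\partial f/\partial u_j>\frac32\ge v_j^+-u_j$.

The first step, of size $1$, leaves $[0,1]$ by $\frac13$. Suppose a step of size $|w|=2^{-j}$ leaves $[0,1]$ by $2^{-j}/3$. Then $w$ becomes $-w/2$. The next $2^{j+1}$ values of $y$ lie in $(0,1)$, and the following one leaves at the other end by $2^{-j-1}/3$.

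By induction, this pattern repeats forever. Both $u$ and $v$ increase to $(2,2)$, so the provisos remain valid. Every point of $[0,1]$ is a limit point of $\{y^k\}$. Thus Theorem 2.5 is false without condition 3.

**Example 4.2 (strongly convex objective, one convex constraint).** Take two blocks $x,y\in\mathbb R^2=\mathbb C$. Let $\mathcal X=\{|x-y|\le1\}$, $q=|x|^2+|y|^2$, and

$$f=\tfrac12|x-3y|^2+\epsilon\big[K(q+q^2)-(|y|^2-1)\operatorname{Im}(x\bar y)\big].$$

The Hessian of $q+q^2$ is at least $(2+4q)I$, while that of the last term is $O(1+q)$. Fix $K$ so that the bracket is strongly convex, and then fix a small $\epsilon>0$. The problem is invariant under simultaneous rotation of $x$ and $y$. We use the exact update (1.2a).

Let $y=R=1+t$ with $t$ small. For $\epsilon=0$, the minimizing $x$ is $R+1$, and the partial gradient there is nonzero. For small $\epsilon$, the minimizer is therefore $x=R+e^{\mathrm i\psi}$ with $\psi$ near zero. Up to a constant, the objective on this circle is

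$$-2R\cos\psi+\epsilon\,(\text{a function even in }\psi)-\epsilon R(R^2-1)\sin\psi .$$

The implicit function theorem gives $\psi=a_1t+O(t^2)$ with $a_1=\epsilon+O(\epsilon^2)$. Hence

$$|x|=2+t-\tfrac14a_1^2t^2+O(t^3),\qquad\arg x=\tfrac12a_1t+O(t^2).$$

Next rotate so that $x=S=2+t'$. In the same way, the new $y$ is $S-e^{\mathrm i\psi}$, where $\psi$ minimizes

$$-6S\cos\psi+\epsilon\,(\text{a function even in }\psi)-\epsilon S^2(S-2\cos\psi)\sin\psi .$$

Now $\psi=a_2t'+O(t'^2)$ with $a_2=\epsilon/3+O(\epsilon^2)$, and

$$|y|=1+t'+a_2^2t'^2+O(t'^3),\qquad\arg y=-a_2t'+O(t'^2).$$

With $t_k=|y^k|-1$, one iteration gives

$$t_{k+1}=t_k-\big(\tfrac14a_1^2-a_2^2\big)t_k^2+O(t_k^3),\qquad \arg y^{k+1}-\arg y^k=\big(\tfrac12a_1-a_2\big)t_k+O(t_k^2).$$

Both coefficients are positive for small $\epsilon$. If $t_0>0$ is small, then $t_k$ is of exact order $1/k$. The angular increments thus tend to zero and have an infinite sum. The limit set is the whole circle $\{(2e^{\mathrm i\alpha},e^{\mathrm i\alpha})\}$.

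Condition (R) holds on this circle. So (N) cannot be replaced in Theorem 2.7 by the KL inequality, or even by strong convexity.

**Example 4.3 (the KL exponent gives no rate in $k$).** Let $\mathcal X=\{u\le v\}\subset\mathbb R^2$ and, for an integer $p\ge2$,

$$f=\tfrac12(u-2)^2+\tfrac12(v-u)^2+\tfrac1{2p}v^{2p}.$$

From $u^0=v^0=-1$, update (1.2a) gives $u^k=v^{k-1}$ and $v^k+(v^k)^{2p-1}=v^{k-1}$. Hence $|v^k|$ is of exact order $k^{-1/(2p-2)}$, although $f$ is strongly convex. This is why the bounds in section 2 are stated in terms of $E_k-\bar F$.

## 5. Conclusions

We have extended the global convergence theorem of [19] to joint constraints, for the same algorithm and all three updates, and shown that the KL inequality alone cannot give such an extension. The limit is a Nash point and need not be a critical point of the constrained problem. We do not know whether the exponent $\frac12$ in Definition 2.2 can be relaxed, and Theorem 2.7 does not assert finite length.

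## Appendix A. Proofs of Lemmas 2.4 and 2.6

### A.1. Proof of Lemma 2.4

Choose $B$ so small that, for local $k$, inequalities (2.4) and (2.5) apply at $x^k$ and only constraints in $\mathcal A$ can be tight at $z^{k,i}$. An *interval* is a finite set of consecutive local indices.

*Elementary directions.* A nonzero vector of a subspace is *elementary* if its support is minimal. Up to scaling there are finitely many. Every vector $a$ of the subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $a$ [15].

Let $A_i$ have rows $\nabla_ig_j^\top$, $j\in\mathcal A$. Let $\mathcal C$ consist of the unit vectors $c\perp\ker A_i$ for which $A_ic$ is elementary in the range of $A_i$, taken over all $i$ and embedded in $\mathbb R^n$. Decomposing each $A_id_i^k$ gives

$$d^k=v^k+\sum_{c\in\mathcal C}t_c^kc,\qquad v^k\in V^0,\qquad t_c^k\ge0,\qquad\sum_ct_c^k\le Ce_k. \tag{A.1}$$

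The last bound holds because no cancellation occurs in $A_id_i^k$.

The same decomposition shows that each $K_i^J$ is spanned by $\ker A_i$ and the directions $c$ that it contains. Conversely, minimality of supports shows that each $\ker A_i+\mathbb Rc$ is some $K_i^J$. So $\mathcal V$ consists exactly of the spaces $V^0+\operatorname{span}\mathcal C'$ with $\mathcal C'\subset\mathcal C$.

The vector $-\eta_i^k$ is a nonnegative combination of rows that are tight at $z^{k,i}$. For such a row, $(A_id_i^k)_j\ge0$, because $z^{k,i-1}$ is feasible. The sign condition therefore gives

$$\eta^k\perp V^0,\qquad t_c^k\langle\eta^k,c\rangle\le0\quad\forall c. \tag{A.2}$$

*Setup of the induction.* For an interval $I$ and $V\in\mathcal V$, define

$$\Lambda(I)=\sum_{k\in I}e_k,\qquad W_V(I)=\sum_{k\in I}\Big(\gamma e_k^2+\sum_{c\in V}t_c^k|\langle\eta^k,c\rangle|\Big),\qquad T_V(I)=\sum_{k\in I}\sum_{c\notin V}t_c^k .$$

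We prove by induction on $\dim V$ that, for $V\ne\mathbb R^n$ and all intervals,

$$\Lambda(I)\le C\big(\sqrt{W_V(I)}+T_V(I)\big). \tag{A.3}$$

Two constants are needed. First, there is $\kappa\ge1$ such that

$$\|\eta^k-\eta^{k'}\|\le\kappa\Lambda(I)\qquad\forall k,k'\in I. \tag{A.4}$$

This is trivial if $V^0=\mathbb R^n$. Otherwise (2.2), (2.5), and (A.2) give $\eta^k=\nabla\phi_{V^0}(x^k)+O(e_k)$, and $\nabla\phi_{V^0}$ is Lipschitz.

Second, by equivalence of norms, there is $\beta>0$ such that $\max_{c\in\mathcal C'}|\langle\eta,c\rangle|\ge\beta\|P_V\eta\|$ whenever $\eta\perp V^0$, $\mathcal C'\neq\emptyset$, and $V=V^0+\operatorname{span}\mathcal C'$.

Put $\varepsilon=\beta/(2\kappa)$. Call $I=\{l,\dots,m\}$ *short* for $V$ if $\Lambda(I\setminus\{m\})\le\varepsilon\|P_V\eta^l\|$. Call it *full* if it is short and $\Lambda(I)\ge\varepsilon\|P_V\eta^l\|$. Working from the left, any interval splits into full intervals $I_1,\dots,I_N$ and at most one short remainder. Write $R_a=\Lambda(I_a)$, and let $m_a$ be the last index of $I_a$, with $m_0=l-1$. By (2.2) and (A.4),

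$$\|P_V\xi^k\|+e_k\le CR_a\qquad\forall k\in I_a. \tag{A.5}$$

**Claim A.1.** *Let $V\in\mathcal V$. If (A.3) holds for every $U\in\mathcal V$ with $U\subsetneq V$, then it holds for $V$ on short intervals.*

*Proof.* Let $I'=I\setminus\{m\}$ and $R=\|P_V\eta^l\|$. Since $\gamma e_m^2\le W_V(I)$, it suffices to bound $\Lambda(I')$. We may assume $\Lambda(I')>\sqrt{W_V(I')}$, so that $R>0$. By the choice of $\beta$,

$$U=V^0+\operatorname{span}\{c\in V:|\langle\eta^l,c\rangle|<\beta R\}$$

is a proper subspace of $V$. For $c\in V\setminus U$ and $k\in I'$, (A.4) gives $|\langle\eta^k,c\rangle|\ge\beta R/2\ge\Lambda(I')$. Hence

$$T_U(I')\le T_V(I')+\frac{W_V(I')}{\Lambda(I')}\le T_V(I')+\sqrt{W_V(I')}.$$

Since $W_U\le W_V$, the claim follows from (A.3) for $U$. ∎

**Claim A.2.** *If $V\ne\mathbb R^n$ and (A.3) holds for $V$ on short intervals, then it holds for $V$ on all intervals.*

*Proof.* Let $G_k=E_k-\phi_V(x^k)$. By (2.5) and (A.5), for $k\in I_a$,

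$$|G_k|\le CR_a^2,\qquad\|\eta^k-\nabla\phi_V(x^k)\|\le CR_a. \tag{A.6}$$

Put $w^k=\sum_{c\notin V}t_c^kc$. Since $\phi_V$ is constant along $V$, we have $\phi_V(x^{k-1})=\phi_V(x^k-w^k)$. Thus (2.1), (A.1), and (A.2) give

$$G_{k-1}-G_k\ge\gamma e_k^2+\sum_{c\in V}t_c^k|\langle\eta^k,c\rangle|+\langle\nabla\phi_V(x^k)-\eta^k,w^k\rangle-C\|w^k\|^2 .$$

Write $T_a=T_V(I_a)$. Summing over $I_a$ and then applying (A.3) on $I_a$, we find constants $\gamma_1,C_1>0$ with

$$G_{m_{a-1}}-G_{m_a}\ge W_V(I_a)-CR_aT_a\ge2\gamma_1R_a^2-C_1R_aT_a .$$

Let $\sigma(t)=\operatorname{sign}(t)\sqrt{|t|}$ and $\Delta_a=\sigma(G_{m_{a-1}})-\sigma(G_{m_a})$. There are two cases.

- If $C_1T_a\le\gamma_1R_a$, then $G_{m_{a-1}}\ge G_{m_a}+\gamma_1R_a^2$. Since $|G_{m_a}|\le CR_a^2$, we get $\Delta_a\ge\gamma_2R_a$ for a constant $\gamma_2>0$.
- Otherwise $R_a\le CT_a$. Since $\sigma$ is increasing and $|\sigma(t)-\sigma(t')|\le\sqrt{2|t-t'|}$, we get $\Delta_a\ge-CT_a$.

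In both cases, $\gamma_2R_a\le\Delta_a+CT_a$. Summing over $a=2,\dots,N$ and using (A.6) at $m_1$ and $m_N$ gives

$$\sum_{a=1}^NR_a\le C\big(R_1+R_N+T_V(I)\big).$$

The intervals $I_1$ and $I_N$ and the remainder are short, so (A.3) applies to each of them. The claim follows. ∎

The two claims prove (A.3) for all $V\ne\mathbb R^n$. The induction starts at $V^0$, where the hypothesis of Claim A.1 is void.

Finally, take $V=\mathbb R^n$ and $G_k=E_k-\bar F\ge0$. Here $T_V=0$, and (2.1) and (A.2) bound $W_V$ on any interval by the decrease of $G$. Claim A.1 gives

$$G_{m_{a-1}}\ge G_{m_a}+\gamma_3R_a^2$$

for a constant $\gamma_3>0$. In particular, $R_a$ is bounded. By (2.4), (A.5), and $\theta\ge\frac12$, we have $G_{m_a}+\gamma_3R_a^2\le CR_a^{1/\theta}$. Concavity then gives, for $R_a>0$,

$$G_{m_{a-1}}^{1-\theta}-G_{m_a}^{1-\theta}\ge\frac{(1-\theta)\gamma_3R_a^2}{(G_{m_a}+\gamma_3R_a^2)^\theta}\ge\frac{R_a}{C}.$$

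These inequalities telescope. By Claim A.1, the remainder contributes at most $C\sqrt{G_{l-1}}\le CG_{l-1}^{1-\theta}$. This proves the lemma. ∎

### A.2. Proof of Lemma 2.6

Take $\bar x=0$ and work on a ball that is shrunk finitely many times. By (R), the members of $\mathcal V$ are smooth fields of subspaces. Two of them that agree at $0$ agree nearby, since their sum has constant dimension.

The gradient bound is trivial for those $V$ with $P_V\nabla f(0)\ne0$. Let $\mathcal V_0$ consist of the others. This family is closed under sums.

For $V\in\mathcal V_0$, choose a smooth orthonormal frame $\{X_a\}$, regarded as derivations, and set

$$b_V=(X_af)_a,\qquad M_V=(X_aX_{a'}f)_{a,a'},\qquad S_V=\{b_V=0\}.$$

Then $\|b_V\|=\|P_V\nabla f\|$, and $M_V$ is invertible by (N). The implicit function theorem and (R) give

$$\operatorname{dist}(x,S_V)\le C\|b_V(x)\|,\qquad\|b_{V+W}\|\le C(\|b_V\|+\|b_W\|). \tag{A.7}$$

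By the first bound, a function $\Phi$ with Lipschitz gradient satisfies the required gradient estimate for $V$ as soon as $P_V\nabla\Phi=0$ on $S_V$.

For $m=n,\dots,0$, with $W$ ranging over $\mathcal V_0$, put

$$Z_m=\{0\}\cup\bigcup_{\dim W>m}S_W,\qquad \rho_m=\Big(\|x\|^{-2}+\sum_{\dim W>m}\|b_W\|^{-2}\Big)^{-1/2}\quad\text{off }Z_m .$$

Then $\rho_m$ is comparable to $\operatorname{dist}(x,Z_m)$, and $\|D^j(\rho_m^{-2})\|\le C_j\rho_m^{-2-j}$. We construct functions $\Phi_m$ with Lipschitz gradient such that

1. $\nabla\Phi_m(0)=0$, and $P_W\nabla\Phi_m=0$ on $S_W$ whenever $\dim W>m$;
2. $\Phi_m$ is smooth off $Z_m$, with $\|D^j\Phi_m\|\le C_j\rho_m^{2-j}$ for $j\ge2$.

Start with $\Phi_n=\|x\|^2$, and suppose $\Phi_m$ is given for some $m\ge1$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $\epsilon\in(0,1)$ and each $V\in\mathcal V_0$ of dimension $m$, define

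$$u_V=\chi\Big(\frac{\|b_V\|^2}{\epsilon^2\rho_m^2}\Big)\,b_V^\top M_V^{-1}(X_a\Phi_m)_a\quad\text{off }Z_m,\qquad u_V=0\quad\text{on }Z_m .$$

This function vanishes outside $\Omega_V=\{x\notin Z_m:\|b_V\|\le\epsilon\rho_m\}$.

We claim that $\|P_V\nabla\Phi_m\|\le C\rho_m$ on $\Omega_V$, with $C$ independent of $\epsilon$. At each point, either $\|x\|\le C\rho_m$, or $\|b_W\|\le C\rho_m$ for some $W$ of dimension above $m$. In the first case, use $\nabla\Phi_m(0)=0$. In the second, (A.7) places $x$ within $C\rho_m$ of $S_{V+W}$, where $P_V\nabla\Phi_m$ vanishes by property 1.

The claim and the product rule give

$$|u_V|\le C\epsilon\|x\|^2,\qquad\|D^ju_V\|\le C_{j,\epsilon}\,\rho_m^{2-j}\quad(j\ge0).$$

So $u_V$ has a Lipschitz gradient, which vanishes on $Z_m$. For distinct $V,V'$ of dimension $m$, (A.7) gives

$$\rho_m\le\|b_{V+V'}\|\le C(\|b_V\|+\|b_{V'}\|).$$

We may therefore choose $\epsilon$ so that the sets $\Omega_V$ are disjoint and $\sum_V|u_V|\le\|x\|^2/(2n)$.

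Set $\Phi_{m-1}=\Phi_m-\sum_Vu_V$. Property 2 holds because $\rho_{m-1}\le\rho_m$. The gradient is unchanged on $Z_m$, so the conditions already obtained in property 1 persist.

It remains to check property 1 for $V$ of dimension $m$. On $S_V\setminus Z_m$ we have $X_au_V=X_a\Phi_m$, and the other corrections vanish nearby. Hence $P_V\nabla\Phi_{m-1}=0$ there. A point of $S_V\cap Z_m$ is either $0$ or lies in some $S_{V+W}$ with $\dim W>m$, so the same identity already holds at it.

The function $\Phi=\Phi_0$ satisfies $|\Phi(x)-\|x\|^2|\le\frac12\|x\|^2$ and all the gradient estimates. ∎

## References

[1] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems*, Math. Oper. Res., 35 (2010).

[2] G. C. Bento, B. S. Mordukhovich, T. S. Mota, and A. Soubeyran, *Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization*, arXiv:2601.22850, 2026.

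[3] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022).

[4] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146 (2014).

[5] S. T. Dinh, K. Kurdyka, and P. Orro, *Gradient horizontal de fonctions polynomiales*, Ann. Inst. Fourier, 59 (2009).

[6] P. Dupuis and H. Ishii, *On oblique derivative problems for fully nonlinear second-order elliptic PDE's on domains with corners*, Hokkaido Math. J., 20 (1991).

[7] F. Facchinei, V. Piccialli, and M. Sciandrone, *Decomposition algorithms for generalized potential games*, Comput. Optim. Appl., 50 (2011).

[8] C. S. Güntürk and N. T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements*, arXiv preprint, 2019.

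[9] L. T. K. Hien and D. Papadimitriou, *Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints*, arXiv:2201.07657, 2022.

[10] L. T. K. Hien, D. N. Phan, and N. Gillis, *An inertial block majorization minimization framework for nonsmooth nonconvex optimization*, J. Mach. Learn. Res., 24 (2023).

[11] R. Janin, *Directional derivative of the marginal function in nonlinear programming*, Math. Programming Stud., 21 (1984).

[12] Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: A general approach*, Ann. Oper. Res., 46 (1993).

[13] R. Meshulam, *On products of projections*, Discrete Math., 154 (1996).

[14] J. Nie, X. Tang, and L. Xu, *The Gauss–Seidel method for generalized Nash equilibrium problems of polynomials*, Comput. Optim. Appl., 78 (2021).

[15] R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, 1969.

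[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] P. Tseng and S. Yun, *Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization*, J. Optim. Theory Appl., 140 (2009).

[18] J. Xu, G. Li, and T. K. Pong, *Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: Bundle, quadratic penalty, and moving balls approximation methods*, arXiv:2610.26263, 2026.

[19] Y. Xu and W. Yin, *A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion*, SIAM J. Imaging Sci., 6 (2013).

[20] Y. Xu and W. Yin, *A globally convergent algorithm for nonconvex optimization based on block coordinate update*, J. Sci. Comput., 72 (2017).
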